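\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\X{\mathbf{x}}
\def\Z{\mathbf{z}}
\def\W{\mathbf{w}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\title{\Large Why a wrong linear model widens the Jackknife-plus interval:
a short proof by deleting one observation at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note gives a short proof of the theorem of Xie and Zheng \cite{XZ} that
omitting relevant covariates from a normal linear model widens the
Jackknife-plus predictive interval. It makes three points:
\begin{itemize}
\item With the data held fixed, the predictive distribution is the law of one
random variable, obtained by deleting an observation at random. Slutsky's lemma
gives its limit.
\item The theorem then reduces to a comparison of two normal variances. No
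leverage bound, smoothing argument or covariance estimate is needed.
\item The short proof gives more. The conclusion holds almost surely, with or
without an intercept, and the two intervals have the same limiting center.
\end{itemize}

\section{Introduction}

Xie and Zheng \cite{XZ} study conformal prediction under a wrong learning model
and state two propositions. Their Proposition~1 says that coverage is retained.
As they explain, it is the theorem of Barber, Cand\`es, Ramdas and Tibshirani
\cite{BCRT} with signed residuals. Their Proposition~2, which is their own
result, gives the price: with probability tending to one, the interval from the
wrong linear model is wider than the interval from the true one. We take
Proposition~2 as the main theorem, and it is the one whose proof we simplify.
For completeness we also prove Proposition~1, with a rounding convention that it
requires. We claim no new idea for that part.

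The difficulty in Proposition~2 is that the endpoints are quantiles of $n$
dependent quantities, each computed from a different fit. The proof in
\cite{XZ} approximates them by independent errors and bounds the discrepancy.
The closest earlier result we know, by Steinberger and Leeb \cite{SL16} for the
ordinary jackknife, is proved by controlling covariances. We instead fix the data
and randomize the index of the deleted observation. There is then only one fit to
consider. It converges to a constant, so its dependence on the deleted
observation does not matter. Fixing the data and sampling from their empirical
distribution is a device borrowed from bootstrap theory; cf.\
\cite{BF,Freedman}. Our contribution is to observe that it disposes of the
technical part of this problem.

Section~2 describes the procedure. Section~3 states the width theorem and
compares its proof with earlier ones, and Section~4 concludes. Complete proofs
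are in the Supplementary. The propositions are numbered as in \cite{XZ}.

\section{Predictive intervals and predictive distributions}

The training data are IID pairs $(\X_i,y_i)$, $i=1,\ldots,n$, and we wish to
predict the response $y_{new}$ at $\X_{new}$. Let $\hat\mu_{-i}$ be the learning
model fitted without observation $i$. Throughout, $\alpha\in(0,1)$ is fixed.

\subsection{The Jackknife-plus interval and its coverage}

Add each leave-one-out residual to the corresponding prediction:
\begin{equation}\label{eq:T}
T_i=\hat\mu_{-i}(\X_{new})+y_i-\hat\mu_{-i}(\X_i),\qquad i=1,\ldots,n.
\end{equation}
The predictive distribution and the predictive interval of \cite{XZ} are
\begin{equation}\label{eq:C}
Q_n(t)=\frac1n\sum_{i=1}^n{\bf 1}_{\{T_i\le t\}},\qquad
C_\alpha=[q_{\alpha/2},\,q_{1-\alpha/2}],
\end{equation}
where $q_a$ is an $a$-quantile of $T_1,\ldots,T_n$. Write
$T_{(1)}\le\cdots\le T_{(n)}$ for the order statistics, with $T_{(0)}=-\infty$
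and $T_{(n+1)}=\infty$.

\begin{prop}[Barber et al.\ \cite{BCRT}]\label{prop:cover}
Suppose that the training pairs and $(\X_{new},y_{new})$ are IID, and that the
fitting algorithm ignores the order of its data. Take the endpoints of
$C_\alpha$ to be $T_{(k)}$ and $T_{(n+1-k)}$, where
$k=\lfloor\alpha(n+1)/2\rfloor$. Then
$\PP(y_{new}\in C_\alpha)\ge1-2\alpha$.
\end{prop}

Some outward rounding is necessary here, although none is specified in
\cite{XZ}. If $\hat\mu_{-i}\equiv0$ and the responses have a continuous law,
then any subset of $[T_{(1)},T_{(n)}]$ misses $y_{new}$ with probability at
least $2/(n+1)$, which exceeds $2\alpha$ for small $\alpha$. The proof in S.1 is
the tournament argument of \cite{BCRT}, written with signs. See \cite{Gasparin}
for recent extensions of the coverage theorem.

\subsection{The predictive distribution as a random deletion}

Hold the data fixed, and let $I=I_n$ be uniform on $\{1,\ldots,n\}$. By
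(\ref{eq:C}),
\begin{equation}\label{eq:key}
Q_n\ \hbox{is the distribution function of}\ T_I .
\end{equation}
To find the limit of $C_\alpha$, we therefore look for the limiting law of $T_I$.

Rounding plays no role in this limit. From now on we allow any quantile
convention for which, for each $a\in(0,1)$,
\begin{equation}\label{eq:q}
Q_n(q_a-)\le a+o(1)\quad\hbox{and}\quad Q_n(q_a)\ge a-o(1).
\end{equation}
This covers the usual sample quantiles, with or without interpolation, and the
choice in Proposition~\ref{prop:cover}.

\section{Case study: a linear model with omitted covariates}

\subsection{Interval widths under the true and the wrong model}

Suppose that $(\X_i,y_i)$, $i=1,2,\ldots$, are IID copies of $(\X,y)$, where
\begin{equation}\label{eq:model}
y=\X^T\beta+\epsilon=\Z^T\beta_1+\W^T\beta_2+\epsilon,\qquad
\X=(\Z^T,\W^T)^T\in\mathbb{R}^p,
\end{equation}
and $\epsilon$ is independent of $\X$. We assume that $\E(\X\X^T)$ is
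invertible. This is implicit in \cite{XZ}, since otherwise the design matrix
almost surely lacks full column rank. Two learning models are fitted by least
squares: the true model uses $\X$ and the wrong model uses only $\Z$. Call their
intervals $C_\alpha^0$ and $C_\alpha^1$, respectively, and write $|C|$ for the
width of $C$. Put
\[
\gamma=\{\E(\Z\Z^T)\}^{-1}\E(\Z y),\qquad
\tau^2=\var(y-\Z^T\gamma),\qquad c=\Phi^{-1}(1-\alpha/2)>0 .
\]
A normal vector below may have any mean and may have a constant coordinate. An
intercept is thus allowed but not required.

\begin{prop}\label{prop:width}
In model (\ref{eq:model}), let $\X$ be normal, let $\epsilon\sim N(0,\sigma^2)$
with $\sigma>0$, and let $\beta_2^T\Sigma_{\rm w|z}\beta_2>0$, where
$\Sigma_{\rm w|z}=\var(\W\mid\Z)$. Take
$\X_{new}=\bar\X=\frac1n\sum_{i=1}^n\X_i$. Then
$\tau^2\ge\sigma^2+\beta_2^T\Sigma_{\rm w|z}\beta_2$ and, almost surely,
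\[
C_\alpha^0\to[\E y-c\sigma,\ \E y+c\sigma],\qquad
C_\alpha^1\to[\E y-c\tau,\ \E y+c\tau],
\]
in the sense that the endpoints converge. In particular,
\begin{equation}\label{eq:XZ}
\lim_{n\to\infty}\PP\big(|C_\alpha^1|>|C_\alpha^0|\big)=1 .
\end{equation}
\end{prop}

Statement (\ref{eq:XZ}) is the displayed conclusion of Proposition~2 in
\cite{XZ}.\footnote{There the widths are written in terms of leverages. Let
$\mathbf{X}$ be the design matrix, $\hat\beta$ the full-sample estimate and
$u_i=y_i-\X_i^T\hat\beta_{-i}$ the deleted residual. The normal equations give
$\mathbf{X}^T\mathbf{X}(\hat\beta-\hat\beta_{-i})=\X_iu_i$. Hence
$T_i=\X_{new}^T\hat\beta+(1-h_{i,new})u_i$, where
$h_{i,new}=\X_{new}^T(\mathbf{X}^T\mathbf{X})^{-1}\X_i$, and the first term
cancels from the width. The wrong model is treated likewise. This identity only
matches the two notations; our proof does not use it.}
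The common center $\E y$ is an exact limiting form of the cancellation of bias
and shift that Xie and Zheng call {\it homeostasis}. It shows that, almost
surely, $C_\alpha^0$ lies in the interior of $C_\alpha^1$ for all large $n$. If
$\X_{new}$ is instead any fixed vector, the same proof gives the same limiting
widths, but the centers become $\X_{new}^T\beta$ and
$\E y+(\Z_{new}-\E\Z)^T\gamma$. These differ in general.

\begin{example}
If $\Z$ contains an intercept, or if $\E\X=0$, then $\E(y\mid\Z)=\Z^T\gamma$ and
so $\tau^2=\sigma^2+\beta_2^T\Sigma_{\rm w|z}\beta_2$. This is the limiting
variance found in \cite{XZ}. Otherwise $\tau^2$ can be larger. Let $z$ and $w$
be independent $N(1,1)$ variables, let $y=w+\epsilon$, and fit no intercept.
Then $\gamma=1/2$ and $\tau^2=\sigma^2+5/4$, whereas
$\sigma^2+\beta_2^T\Sigma_{\rm w|z}\beta_2=\sigma^2+1$.
Proposition~\ref{prop:width} covers both situations with one argument.
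\end{example}

\subsection{Comparison with earlier arguments}

The proof in \cite{XZ} starts from the leverage form of $T_i$ and uses the
identity $h_{i,new}=1/n$, which presumes an intercept. One lemma bounds the
leverages. A second compares the empirical distribution of the deleted residuals
with an average of two shifted empirical distributions of the errors, using a
shrinking bandwidth and conditional normal laws. Quantiles are then compared in
two stages.

Steinberger and Leeb \cite[Theorem~2.1(iii) and Proposition~3.1]{SL16} find the
limit in probability of the width of the ordinary jackknife interval in a linear
model with centered covariates, and they relate this width to predictive
accuracy. They verify a stability condition for the estimator, and then bound
the variance of a sum of dependent indicators. The sequel \cite{SL23} also treats
predictors that converge to a wrong target, and \cite{ALS} relates the jackknife
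to the Jackknife-plus under stability. That theory allows the dimension to grow
with $n$, which neither Proposition~\ref{prop:width} nor our argument does.
Almost sure weak limits of residual distributions are also known, for example
for ordinary least squares residuals \cite{SS} and for leave-one-out ridge
residuals in high dimension \cite{PRT}. The form of our Lemma~A1 is therefore
the expected one, and what we offer is its short proof.

The proof in S.2 contains none of these estimates. Its only limit theorems are
the strong law of large numbers and Slutsky's lemma. It handles the $T_i$
directly, without passing through the ordinary jackknife or the full-sample fit.

\section{Conclusion}

In fixed dimension, the Jackknife-plus predictive distribution for least squares
converges to the law of $y+(\Z_*-\Z)^T\gamma$, where $\Z_*$ is the limiting test
point. This needs only second moments and an invertible $\E(\Z\Z^T)$, and the
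model may be wrong. At the average covariate, the mean of the limit is $\E y$ for
every such model, which is homeostasis. Its variance is the residual variance of
the model, which under normality determines the width.

\section*{Supplementary: Proofs of the two propositions}

\subsection*{S.1 \, Proof of Proposition 1}

If $k=0$, the interval is the whole line, so let $k\ge1$. Give the new pair the
index $n+1$. For distinct $i,j\le n+1$, let $R_{ji}$ be the residual of
observation $j$ under the fit that omits both $i$ and $j$. Put
\[
s_j=\sum_{i\ne j}\sign(R_{ji}-R_{ij}),\qquad
J=\{j:s_j\ge n+2-2k\},\qquad m=|J|.
\]
In $\sum_{j\in J}s_j$, the terms with both indices in $J$ cancel. Hence
\[
m(n+2-2k)\le\sum_{j\in J}s_j\le m(n+1-m),
\]
so $m\le2k-1$. By exchangeability,
$\PP(n+1\in J)=\E m/(n+1)\le\alpha$.

Now $R_{n+1,i}-R_{i,n+1}=y_{new}-T_i$. Thus $y_{new}>T_{(n+1-k)}$ implies
$s_{n+1}\ge(n+1-k)-(k-1)$, that is, $n+1\in J$. So
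$\PP(y_{new}>T_{(n+1-k)})\le\alpha$. Replacing each $s_j$ by $-s_j$ gives
$\PP(y_{new}<T_{(k)})\le\alpha$. \qed

\subsection*{S.2 \, Proof of Proposition 2}

We use Slutsky's lemma in the following form \cite[Theorems~2.3 and~2.7]{vdV}.
If $U_n\to U$ in distribution, $V_n\to v$ in probability with $v$ constant, and
$f$ is continuous at $(u,v)$ for every $u$, then $f(U_n,V_n)\to f(U,v)$ in
distribution. When the limit is a constant, the convergence is also in
probability. The vectors $U_n$ and $V_n$ may be dependent.

\medskip\noindent
{\bf Lemma A1.} {\it Let $(\Z_i,y_i)$ be IID copies of any pair $(\Z,y)$ with
finite second moments and with $A=\E(\Z\Z^T)$ invertible. Put $b=\E(\Z y)$ and
$\gamma=A^{-1}b$. Suppose that $\Z_{new}$, which may depend on $n$ and on the
data, converges almost surely to a constant $\Z_*$. Then, almost surely, the
predictive distribution $Q_n$ for least squares on $\Z$ converges weakly to the
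law of $y+(\Z_*-\Z)^T\gamma$.}

\medskip\noindent
{\bf Proof of Lemma A1.} By the strong law, almost surely,
\[
A_n=\frac1n\sum_{i=1}^n\Z_i\Z_i^T\to A,\qquad
b_n=\frac1n\sum_{i=1}^n\Z_iy_i\to b,
\]
and the empirical distribution function of the pairs $(\Z_i,y_i)$ converges to
that of $(\Z,y)$ at all rational points, hence by monotonicity at all continuity
points. Fix a data sequence for which these limits hold and $\Z_{new}\to\Z_*$.
The only randomness left is the index $I$, uniform on $\{1,\ldots,n\}$.

By the choice of the sequence, $(\Z_I,y_I)\to(\Z,y)$ in distribution. Hence
$\Z_I\Z_I^T/n$ and $\Z_Iy_I/n$ tend to zero in probability, and the least squares
estimate without observation $I$ satisfies
\[
\hat\gamma_{-I}=\Big(A_n-\frac{\Z_I\Z_I^T}{n}\Big)^{-1}
\Big(b_n-\frac{\Z_Iy_I}{n}\Big)\to A^{-1}b=\gamma
\quad\hbox{in probability.}
\]
(The inverse exists with probability tending to one, so it does not matter how
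the fit is defined otherwise.) By (\ref{eq:T}) and Slutsky's lemma,
\[
T_I=y_I+(\Z_{new}-\Z_I)^T\hat\gamma_{-I}\to y+(\Z_*-\Z)^T\gamma
\quad\hbox{in distribution.}
\]
By (\ref{eq:key}), this is the assertion. \qed

\medskip\noindent
{\bf Proof of Proposition 2.} We have $\bar\X\to\E\X$ almost surely. Also,
$\E(\Z\Z^T)$ is invertible, being a principal submatrix of the positive definite
matrix $\E(\X\X^T)$. So Lemma~A1 applies to both models. For the true model the
limiting coefficient is $\beta$, since $\E(\X\epsilon)=0$. As $(\X,\epsilon)$ is
jointly normal, the two limits are
\[
y+(\E\X-\X)^T\beta\sim N(\E y,\sigma^2),\qquad
y+(\E\Z-\Z)^T\gamma\sim N(\E y,\tau^2).
\]
By the law of total variance,
\[
\tau^2\ge\E\var(y-\Z^T\gamma\mid\Z)=\E\var(\W^T\beta_2+\epsilon\mid\Z)
=\sigma^2+\beta_2^T\Sigma_{\rm w|z}\beta_2>\sigma^2 .
\]

It remains to pass to quantiles. For either model, almost surely, $Q_n$
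converges pointwise to a continuous, strictly increasing normal distribution
function $G$. If $s<G^{-1}(a)<t$, then $Q_n(s)\to G(s)<a$ and
$Q_n(t)\to G(t)>a$, so (\ref{eq:q}) forces $s<q_a\le t$ for all large $n$. Thus
$q_a\to G^{-1}(a)$. Taking $a=\alpha/2$ and $a=1-\alpha/2$ gives the stated
limits of $C_\alpha^0$ and $C_\alpha^1$. Finally,
$|C_\alpha^1|-|C_\alpha^0|\to2c(\tau-\sigma)>0$ almost surely, and
(\ref{eq:XZ}) follows. \qed

\end{document}
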